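# Decentralized Optimization Under Poisoning of Any Fraction of the Nodes: The Optimal Dimension-Free Error Without Agreement

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study decentralized optimization when an adversary replaces the local functions of a fraction $\epsilon$ of the nodes, while all nodes follow the protocol. An algorithm whose nodes agree on one estimate must break down at $\epsilon=1/2$. We show that this barrier disappears when each node keeps its own estimate, and we determine the optimal error. Let the attack-free functions be $\nu$-strongly convex, and let their gradients at the minimizer of their sum have variance at most $\sigma^2$ in every direction. For every $\epsilon<1$, the best dimension-free bound on the squared error, averaged over the attack-free nodes, is exactly $\frac{\epsilon}{1-\epsilon}\frac{\sigma^2}{\nu^2}$. For smooth functions, we give a gradient method that approaches this bound arbitrarily closely at a linear rate. It runs on any connected network, uses only network averages of $O(n^2)$ numbers in dimension $n$, and does not need to know $\sigma$. With unlimited communication and computation, the same bound holds without convexity, provided that the attack-free sum grows quadratically around a unique minimizer and the variance bound holds at every point.**

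***Index Terms*—Adversarial machine learning, breakdown point, data poisoning, decentralized optimization, minimax error.**

## I. Introduction

In decentralized optimization, the nodes of a network cooperate to minimize the sum of their local functions. Mao, Data, Diggavi, and Tabuada [1] formulated this problem under data poisoning: some local functions are replaced arbitrarily, but every node still runs its program. Their algorithm needs an attack-free majority in every neighborhood. Its error bound grows with the dimension and diverges as the attacked fraction approaches $1/2$. This article asks how much poisoning a network can withstand, and at what cost in accuracy.

The answer uses a resource that a network has and a single decision maker lacks. Each node may rely on its own function, because its output matters only if that function is intact.

### A. Existing Work

Earlier results fall into three classes, according to the output they produce. Throughout, $\epsilon$ is the attacked fraction and $n$ is the dimension.

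**Class one: a common estimate.** The error in [1] is of order $\epsilon\kappa/(1-2\epsilon)^2$, where $\kappa$ bounds the distance between any two local gradients at every point. If the gradients have variance $\sigma^2$ in each direction, then $\kappa\ge\sigma\sqrt{2n}$. Peng et al. [2] analyze decentralized weighted averaging under the milder attack of label poisoning. In centralized mean estimation, spectral methods remove the dependence on $n$ [3], and Chen et al. [4] attain the optimal order $\sigma\sqrt{\epsilon/(1-2\epsilon)}$ in polynomial time. No common estimate can guarantee a squared error below $\frac{\epsilon}{1-2\epsilon}\sigma^2$ [5], or any finite error when half of the nodes are attacked [6].

**Class two: a list of estimates.** Charikar, Steinhardt, and Valiant [7] handle $\epsilon\ge1/2$ by returning several candidates. For mean estimation, $O(1/(1-\epsilon))$ candidates suffice for error $O(\sigma/\sqrt{1-\epsilon})$ [8]. The closest result to ours is [7, Th. 6.1]. For strongly convex losses, it also assigns an estimate to each function and bounds the error of most attack-free ones. It is centralized, assumes a spectral bound on the gradients over the whole domain, and carries a logarithmic factor. Its bound does not vanish with $\epsilon$.

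**Class three: personalized estimates.** Personalization has been studied as a defense in collaborative classification [9], clustered federated learning [10], interpolation between local and global objectives [11], Gaussian mixture models [12], and opinion dynamics [13]. These works address other statistical models or analyze particular schemes. To our knowledge, the minimax error of the problem below has not been determined before.

### B. Our Contributions

Let $\rho=\epsilon/(1-\epsilon)$. We measure the squared distance to the minimizer of the attack-free sum, averaged over the attack-free nodes.

1) We give a robust shrinkage estimation (RSE) algorithm for averaging. Up to adjustable tolerances, its error is at most the sum of the $\rho$ largest eigenvalues of the attack-free covariance, interpolated linearly for fractional $\rho$. This holds for every $\epsilon<1$ (Lemmas 1 and 2).
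2) For smooth, $\nu$-strongly convex attack-free functions, we give a resilient shrinkage gradient descent (RSGD) algorithm with the corresponding guarantee (Theorem 1). Its error approaches a level of at most $\rho\sigma^2/\nu^2$, up to the tolerances, at the rate of gradient descent. Only the gradients *at the minimizer* enter $\sigma$.
3) We show that $\rho\sigma^2/\nu^2$ is optimal, including the constant (Theorem 2). For $\epsilon<1/2$, this holds in every dimension whenever $\epsilon$ times the number of nodes is an integer. For $\epsilon\ge1/2$, it holds in the limit of many nodes and high dimension.
4) We prove the same upper bound for a class of nonconvex problems with a unique minimizer (Theorem 3). This result is information-theoretic and does not give an efficient algorithm.

TABLE I. Comparison with the closest results. The assumptions and error criteria differ as indicated.

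| | [1] | [4] | [7] | This article |
|---|---|---|---|---|
| Setting | Decentralized | Centralized | Centralized | Decentralized |
| Functions | Strongly convex or PL sum | Mean estimation | Each strongly convex | Each strongly convex |
| Attacked fraction | $<1/2$ locally | $<1/2$ | $<1$ | $<1$ |
| Gradient condition | Pairwise, everywhere | Spectral | Spectral, everywhere | Spectral, at the minimizer |
| Guarantee covers | Every node | Common output | Most attack-free indices | Mean square over attack-free nodes |
| Distance ($\nu=1$) | $O\big(\frac{\epsilon\kappa}{(1-2\epsilon)^2}\big)$ | $O\big(\sigma\sqrt{\frac{\epsilon}{1-2\epsilon}}\big)$ | $O\big(\sigma\sqrt{\frac{\log(2/(1-\epsilon))}{1-\epsilon}}\big)$ | $\sigma\sqrt{\frac{\epsilon}{1-\epsilon}}$ |

### C. Article Organization

Section II states the problem. Sections III and IV present the RSGD and RSE algorithms. Section V analyzes RSGD, Section VI determines the minimax error, and Section VII concludes. Proofs are in the Appendix.

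## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues.

Let $S$ be a set of $p$ nodes. For $G\subseteq S$ and quantities $a_i$ indexed by nodes, put $\langle a\rangle_G=\frac1{|G|}\sum_{i\in G}a_i$ and $\langle a\rangle=\langle a\rangle_S$. Vectors $X_i\in\mathbb R^n$ have mean $\mu_G=\langle X\rangle_G$ and covariance $\Sigma_G=\langle (X-\mu_G)(X-\mu_G)^T\rangle_G$.

For $\Sigma\succeq0$ and $r\ge0$, define
$$\Lambda_r(\Sigma)=\max\{\operatorname{tr}(Y\Sigma):\ 0\preceq Y\preceq I,\ \operatorname{tr}Y\le r\}.$$
For an integer $r\le n$, this is the sum of the $r$ largest eigenvalues. It is linear between integers, and
$$\Lambda_r(\Sigma)\le\min\{r\|\Sigma\|,\ \operatorname{tr}\Sigma\}.\tag{1}$$

### B. Problem Formulation

Node $i$ has a function $f_i:\mathbb R^n\to\mathbb R$. An unknown set $S_b$ of nodes is attacked. Let $S_g=S\setminus S_b$, and let $x^*$ minimize $\sum_{i\in S_g}f_i$.

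**Definition 1 (Resilient optimization without agreement):** Each node $i$ must compute an estimate $x_i$ by exchanging messages with its neighbors. The error of the estimates is
$$\mathcal E(x)=\frac1{|S_g|}\sum_{i\in S_g}\|x_i-x^*\|^2 .$$

The variance of the attack-free estimates is at most $\mathcal E(x)$. These nodes therefore still agree up to the accuracy of the solution.

**Remark 1:** The target in [1] is the minimizer $x^o$ of the sum of all $p$ original functions. Suppose that their gradients at $x^o$ have covariance at most $\sigma_o^2I$. By the Cauchy–Schwarz inequality, the attack-free average of these gradients has norm at most $\sigma_o\sqrt\rho$. Under Assumptions 2 and 3 below, this gives $\|x^o-x^*\|\le\sigma_o\sqrt\rho/\nu$. Our bounds transfer to $x^o$ by the triangle inequality.

### C. Attack Model

We use the model of [1]. The adversary knows the network, the functions, and the algorithm. Before the execution starts, it replaces $f_i$ by an arbitrary function $\tilde f_i$ for each $i\in S_b$. We put $\tilde f_i=f_i$ for $i\in S_g$. All nodes execute the algorithm correctly. Where $\tilde f_i$ has no gradient, the node uses an arbitrary vector.

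### D. Assumptions

**Assumption 1:** The network is undirected and connected, and the nodes compute and communicate in exact real arithmetic.

All nodes can then obtain any average $\langle a\rangle$, for instance by summing along a spanning tree and broadcasting the result. Our two algorithms use the network in no other way.

**Assumption 2:** $|S_b|\le\epsilon p$ for a known $\epsilon\in(0,1)$.

There is no condition on neighborhoods. An attack-free node may have only attacked neighbors.

**Assumption 3:** Each $f_i$ with $i\in S_g$ is $\nu$-strongly convex and $L$-smooth, with $\nu$ and $L$ known. The matrix
$$\Sigma^*=\frac1{|S_g|}\sum_{i\in S_g}\nabla f_i(x^*)\nabla f_i(x^*)^T$$
satisfies $\|\Sigma^*\|\le\sigma^2$.

Section VI uses a weaker assumption. It says that the attack-free functions are perturbations of functions with a common minimizer.

**Assumption 4:** There are functions $h_i$, $i\in S_g$, with $\sum_{i\in S_g}h_i\equiv0$, such that for all $x,x'\in\mathbb R^n$,
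$$\frac1{|S_g|}\sum_{i\in S_g}\big(h_i(x)-h_i(x')\big)^2\le\sigma^2\|x-x'\|^2,\tag{2}$$
$$(f_i-h_i)(x)\ge(f_i-h_i)(x^*)+\frac\nu2\|x-x^*\|^2\qquad\forall i\in S_g.\tag{3}$$

Assumption 3 implies Assumption 4, with $h_i(x)=\nabla f_i(x^*)^Tx$.

A second case is closer to [1]. Let the attack-free functions be continuously differentiable, with gradient covariance at most $\sigma^2I$ at every point. Suppose that their average $f$ satisfies $f(x)\ge f(x^*)+\frac\nu2\|x-x^*\|^2$. Then $h_i=f_i-f$ satisfies (3), and (2) follows by integrating along a segment. The growth condition holds if $f$ is $\nu$-strongly convex. It also holds if $f$ is smooth, has a unique minimizer, and satisfies the Polyak–Łojasiewicz (PL) inequality with parameter $\nu$ [14].

## III. RSGD Algorithm

In each iteration, a node computes the minimizer $X_j$ of a quadratic lower model of its function. The nodes then jointly select a center $c$ and a matrix $0\preceq Y\preceq I$. Each node shrinks $X_j$ toward $c$ and takes a step toward the result.

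**Algorithm 1: Resilient Shrinkage Gradient Descent (RSGD) for Node $j$.**

1. **Input:** $\tilde f_j,\epsilon,\nu,L$, and tolerances $\delta\in(0,1/2]$, $\zeta>0$.
2. Set $x_j[0]:=0$ and $\gamma:=\nu/L$. For $t=0,1,2,\dots$, execute lines 3–6.
3. $X_j:=x_j[t]-\nabla\tilde f_j(x_j[t])/\nu$.
4. $(c,Y):=\mathrm{RSE}(\{X_i\}_{i\in S},\epsilon,\delta,\zeta)$.
5. $\hat X_j:=c+Y(X_j-c)$.
6. $x_j[t+1]:=(1-\gamma)x_j[t]+\gamma\hat X_j$.

With $Y=0$ and $c=\langle X\rangle$, this is gradient descent on the network average. With $Y=I$, each node runs gradient descent alone. In general, a node relies on itself in the directions selected by $Y$ and on the network in the others. We will see that a trace of about $\rho$ is enough.

## IV. RSE Algorithm

### A. Algorithm Description

The inputs are arbitrary vectors $X_i\in\mathbb R^n$. Set
$$k=\frac{\epsilon+\delta}{1-\epsilon},\qquad\tau=\frac\delta n,\qquad\bar\rho=\frac{\epsilon+2\delta}{1-\epsilon}.$$
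For $a\ge0$, define
$$\bar a=\max\Big\{a,\frac1{1-\tau}\Big\},\qquad y(a)=1-\frac1{\bar a},\qquad\psi(a)=\int_0^ay(b)\big(1-y(b)\big)\,db .$$
Then $\tau\le y(a)<1$. The function $a\psi'(a)$ equals $\tau(1-\tau)a$ for $a\le1/(1-\tau)$, and equals $y(a)=1-1/a$ otherwise. It increases continuously and strictly from $0$ toward $1$. Hence the equation in line 4 below has exactly one solution.

**Algorithm 2: Robust Shrinkage Estimation (RSE) for Node $j$.**

1. If $k\ge n$, return $(c,Y)=(0,I)$.
2. $w_j:=1$.
3. $c:=\langle wX\rangle$, $\quad Q_j:=(X_j-c)(X_j-c)^T+\zeta I$, $\quad C:=\langle wQ\rangle$.
4. Find $s>0$ with $\operatorname{tr}\big[(C/s)\,\psi'(C/s)\big]=k$. Set $Y:=y(C/s)$ and $K:=(I-Y)/s$.
5. Set
$$v_j:=\frac{k+1}{1+\operatorname{tr}(YKQ_j)},\qquad P_j:=\begin{bmatrix}1&(X_j-c)^TK^{1/2}\\ K^{1/2}(X_j-c)&K^{1/2}Q_jK^{1/2}\end{bmatrix}.$$
6. $D:=\|\langle(v-w)P\rangle\|_F$. If $D\le\delta$, return $(c,Y)$.
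7. Set $\eta:=\frac{\tau}{16(2+D)}$, $\ u_j:=(1-\eta)w_j+\eta v_j$, and $w_j:=u_j/\langle u\rangle$. Go to line 3.

The weights $w_j$ remain positive and satisfy $\langle w\rangle=1$. Each pass uses a constant number of network averages, each of $O(n^2)$ numbers.

The weights $v_j$ have the form used in Cauchy-type M-estimators of location and scatter [15], [16]. The matrix $Y$ is a spectral shrinkage rule of the Efron–Morris type [17]. What is specific to RSE is the coupling of the two through the matrix $YK=Y(I-Y)/s$.

### B. Performance

**Lemma 1:** The output of RSE satisfies $0\preceq Y\preceq I$ and $\operatorname{tr}Y\le\bar\rho$. For every $G\subseteq S$ with $|G|\ge(1-\epsilon)p$,
$$\|(I-Y)(\mu_G-c)\|^2\le\operatorname{tr}\big((Y-Y^2)\Sigma_G\big)+\bar\rho\zeta.\tag{4}$$
Consequently, the estimates $\hat X_i=c+Y(X_i-c)$ satisfy
$$\big\langle\|\hat X-\mu_G\|^2\big\rangle_G\le\Lambda_{\bar\rho}(\Sigma_G)+\bar\rho\zeta.\tag{5}$$

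Thus a single affine map serves all sets that could be attack-free. When $\epsilon\ge1/2$, these sets may be disjoint and arbitrarily far apart. The algorithm never has to choose between them.

**Lemma 2:** RSE stops after at most
$$1+\frac{576\,k\,n^2}{\delta^4}\log\Big(1+\frac{\|\Sigma_S\|}\zeta\Big)$$
passes, where $\Sigma_S$ is the covariance of all the inputs.

**Remark 2:** The number of nodes does not appear in this bound. The attacked inputs enter only through the logarithm. If a bound on the norms of the attack-free inputs is known, any node that exceeds it can first replace its input by zero. The number of passes is then bounded independently of the attack.

## V. Performance of the RSGD Algorithm

The nodes evaluate their gradients at different points, so Assumption 3 gives no direct bound on the covariance of the inputs to RSE. The form of (4) makes this covariance cancel. For $i\in S_g$, let
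$$B_i(x)=\frac1\nu\big(f_i(x)-f_i(x^*)-\nabla f_i(x^*)^T(x-x^*)\big),$$
and let $V[t]$ be the average of $B_i(x_i[t])$ over $S_g$.

**Proposition 1:** Under Assumptions 1–3,
$$V[t+1]\le(1-\gamma)V[t]+\frac\gamma2\Big(\frac{\Lambda_{\bar\rho}(\Sigma^*)}{\nu^2}+\bar\rho\zeta\Big).$$

This gives the main algorithmic result.

**Theorem 1:** Under Assumptions 1–3, for every attack and every $t\ge0$, the RSGD iterates satisfy
$$\mathcal E(x[t])\le\frac L\nu\Big(1-\frac\nu L\Big)^t\|x^*\|^2+\frac{\Lambda_{\bar\rho}(\Sigma^*)}{\nu^2}+\bar\rho\zeta.\tag{6}$$
In particular,
$$\limsup_{t\to\infty}\mathcal E(x[t])\le\frac{\epsilon+2\delta}{1-\epsilon}\Big(\frac{\sigma^2}{\nu^2}+\zeta\Big).$$

**Remark 3:** Nodes that work alone can guarantee error $\operatorname{tr}\Sigma^*/\nu^2$, and isotropic quadratics attain this value. By (1), the limit in (6) is never larger, apart from the tolerance term. For example, let $\Sigma^*=\sigma^2I$ and let 90% of the nodes be attacked. Working alone gives $n\sigma^2/\nu^2$. RSGD gives at most about $9\sigma^2/\nu^2$, whatever the dimension.

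**Remark 4:** The proof uses no property of the vectors $X_j$ at attacked nodes. If a trusted server runs RSE, Theorem 1 therefore also holds against any fraction $\epsilon<1$ of Byzantine clients.

**Remark 5:** Theorem 1 does not contain the result of [1]. That result needs strong convexity or the PL inequality only for the sum. Its pairwise bound $\kappa$ also gives a smaller error when $\epsilon$ is small compared with $\sigma^2/\kappa^2$.

## VI. The Minimax Error

In this section, algorithms may be randomized, may know $\sigma$, and may use unlimited communication and computation. In particular, every node may learn all the functions $\tilde f_i$. The worst-case error of an algorithm is the supremum of $\mathbb E\,\mathcal E$ over the admissible functions and attacks.

**Theorem 2:** Let $\mathcal E^*(p,n,\epsilon)$ be the infimum of the worst-case error under Assumptions 2 and 3. The following bounds hold even if all functions have the form $\frac\nu2\|x-X_i\|^2$.

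1) If $\epsilon<1/2$ and $\epsilon p$ is an integer, then for every $n\ge1$,
$$\mathcal E^*(p,n,\epsilon)\ge\frac\epsilon{1-\epsilon}\frac{\sigma^2}{\nu^2}.$$
2) For every $\epsilon\in(0,1)$ and $n\ge1$,
$$\liminf_{p\to\infty}\mathcal E^*(p,n,\epsilon)\ge\Big(1-\frac{1-\epsilon^n}{(1-\epsilon)n}\Big)\frac\epsilon{1-\epsilon}\frac{\sigma^2}{\nu^2}.$$

The matching upper bound needs no tolerances, convexity, or smoothness.

**Theorem 3:** Under Assumptions 2 and 4, there is a deterministic rule that maps $(\tilde f_i)_{i\in S}$ and $(\epsilon,\nu,\sigma)$ to estimates with
$$\mathcal E(x)\le\frac\epsilon{1-\epsilon}\frac{\sigma^2}{\nu^2}.$$

Since Assumption 3 implies Assumption 4, the two theorems give the following.

**Corollary 1:** For every $\epsilon\in(0,1)$,
$$\sup_{p,n}\ \mathcal E^*(p,n,\epsilon)=\frac\epsilon{1-\epsilon}\frac{\sigma^2}{\nu^2}.$$
If $\epsilon<1/2$, then $\mathcal E^*(p,n,\epsilon)$ equals this value for every $n$ and every $p$ with $\epsilon p$ an integer. Both statements remain true when Assumption 4 replaces Assumption 3.

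**Remark 6:** For $\epsilon\ge1/2$, the average in Definition 1 cannot be replaced by a maximum. Take quadratics as in Theorem 2, with exactly half of the nodes attack-free, and fix $i\in S_g$. Give the attacked nodes the reflections of the attack-free centers through $X_i$. Node $i$ and the reflections of the other centers form an equally admissible attack-free set. The two minimizers are symmetric about $X_i$, so node $i$ cannot guarantee a smaller error than $\|X_i-x^*\|$. The adversary can thus deny a chosen node any benefit from cooperation, although it cannot raise the average error above $\rho\sigma^2/\nu^2$.

## VII. Conclusion

For the problems considered here, breakdown at one half comes from requiring a common output. With individual outputs, the optimal dimension-free error is $\frac\epsilon{1-\epsilon}\frac{\sigma^2}{\nu^2}$ for every $\epsilon<1$. A gradient method approaches this error on any connected network when the attack-free functions are smooth and strongly convex. We have not determined the exact error in a fixed dimension for $\epsilon\ge1/2$, nor found an efficient algorithm under Assumption 4 alone.

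## Appendix

### A. Proof of Lemma 1 in Section IV

If $k\ge n$, then $Y=I$, $\operatorname{tr}Y\le k\le\bar\rho$, and (4) is trivial. Suppose that $k<n$.

The range of $y$ gives $\tau I\preceq Y\preceq I$. Since $y(a)\le a\psi'(a)+\tau$, line 4 gives $\operatorname{tr}Y\le k+n\tau\le\bar\rho$.

In every pass, $\langle w(X-c)\rangle=0$. The eigenvalues of $K^{1/2}CK^{1/2}$ are $a/\bar a\le1$, where $a$ ranges over the eigenvalues of $C/s$. Hence
$$\langle wP\rangle=\operatorname{diag}\big(1,\ K^{1/2}CK^{1/2}\big)\preceq I.\tag{7}$$
At termination, it follows that $\langle vP\rangle\preceq(1+\delta)I$.

Let $z_i=(1,K^{1/2}(X_i-c))\in\mathbb R^{n+1}$, so that $z_iz_i^T\preceq P_i$. For a unit vector $\theta$, the Cauchy–Schwarz inequality gives
$$\langle\theta^Tz\rangle_G^2\le\big\langle v(\theta^Tz)^2\big\rangle_G\,\langle1/v\rangle_G\le\frac{1+\delta}{1-\epsilon}\langle1/v\rangle_G=\Big\langle\frac{k+1}v\Big\rangle_G .$$
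Put $d=\mu_G-c$. Maximizing over $\theta$ and using the definition of $v_i$, we obtain
$$1+d^TKd\le1+d^TYKd+\operatorname{tr}\big(YK(\Sigma_G+\zeta I)\big).$$
Now $s(K-YK)=(I-Y)^2$ and $sYK=Y-Y^2$. Multiplying by $s$ and using $\operatorname{tr}(Y-Y^2)\le\bar\rho$ proves (4).

Finally, in both cases $\hat X_i-\mu_G=Y(X_i-\mu_G)-(I-Y)d$. Therefore
$$\big\langle\|\hat X-\mu_G\|^2\big\rangle_G=\operatorname{tr}(Y^2\Sigma_G)+\|(I-Y)d\|^2\le\operatorname{tr}(Y\Sigma_G)+\bar\rho\zeta,$$
which implies (5). ∎

### B. Proof of Lemma 2 in Section IV

We first prove a matrix inequality. Write $\bar A$ for the result of applying $a\mapsto\bar a$ to $A$.

**Lemma 3:** If $A\succeq0$ and $A'=A+\Delta\succeq A/2$, then
$$\operatorname{tr}\psi(A')\le\operatorname{tr}\psi(A)+\operatorname{tr}\big(\psi'(A)\Delta\big)+4\|\bar A^{-1/2}\Delta\bar A^{-1/2}\|_F^2 .$$

*Proof:* Since $\psi'(a)=1/\bar a-1/\bar a^2$ and $\bar a\ge1$,
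$$|\psi'(x)-\psi'(a)|=\Big|\frac1{\bar x}-\frac1{\bar a}\Big|\,\Big|1-\frac1{\bar x}-\frac1{\bar a}\Big|\le\frac{|x-a|}{\bar a\bar x}.$$
The ratio $|x-a|/\bar x$ does not decrease as $x$ moves away from $a$. Integrating from $a$ to $b$ gives
$$\psi(b)-\psi(a)-\psi'(a)(b-a)\le\frac{(b-a)^2}{\bar a\bar b}\qquad(a,b\ge0).\tag{8}$$

Let $(a_j,e_j)$ and $(b_l,e'_l)$ be orthonormal eigensystems of $A$ and $A'$. Multiply (8) at $(a_j,b_l)$ by $(e_j^Te'_l)^2$ and sum over $j,l$. Since $e_j^T\Delta e'_l=(b_l-a_j)e_j^Te'_l$, the result is
$$\operatorname{tr}\psi(A')-\operatorname{tr}\psi(A)-\operatorname{tr}\big(\psi'(A)\Delta\big)\le\operatorname{tr}\big(\bar A^{-1/2}\Delta\,(\overline{A'})^{-1}\Delta\bar A^{-1/2}\big).$$
With $a_0=1/(1-\tau)$, we have
$$\overline{A'}\succeq\tfrac12(A'+a_0I)\succeq\tfrac14(A+a_0I)\succeq\tfrac14\bar A .$$
Thus $(\overline{A'})^{-1}\preceq4\bar A^{-1}$, and the claim follows. ∎

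*Proof of Lemma 2:* We may assume that $k<n$. For $C\succ0$, define
$$\Phi(C)=\min_{s>0}\ \big\{\operatorname{tr}\psi(C/s)+k\log s\big\}.$$
The derivative of the expression in braces with respect to $\log s$ is $k-\operatorname{tr}[(C/s)\psi'(C/s)]$. It increases from $k-n$ to $k$, so the minimizer is the value found in line 4. The function $\Phi$ is monotone in the semidefinite order, and $\Phi(aC)=\Phi(C)+k\log a$ for $a>0$.

For positive weights with $\langle w\rangle=1$, let $C(w)$ be the matrix in line 3, and define
$$F(w)=\Phi(C(w))-(k+1)\langle\log w\rangle .$$
Since $C(w)\succeq\zeta I$ and $\langle\log w\rangle\le0$,
$$F(w)\ge\Phi(\zeta I),\qquad F(\mathbf 1)\le\Phi(\zeta I)+k\log\big(1+\|\Sigma_S\|/\zeta\big).\tag{9}$$
We show that each execution of line 7 decreases $F$ by a fixed amount.

*Step 1: the change in $F$.* Let $\omega=\langle u\rangle$, $w^+=u/\omega$, and $C'=\langle uQ\rangle$. Recentering at the new weighted mean can only decrease the second moment, so $C(w^+)\preceq C'/\omega$. Hence
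$$F(w^+)\le\Phi(C')+\log\omega-(k+1)\langle\log u\rangle.\tag{10}$$

We have $C'\succeq(1-\eta)C\succeq C/2$, so Lemma 3 applies to $A=C/s$ and $A'=C'/s$. Here $\psi'(A)/s=YK$ and $\bar A^{-1}/s=K$. The matrix $K^{1/2}(C'-C)K^{1/2}$ is the lower right block of $\eta\langle(v-w)P\rangle$. Using the current $s$ in the definition of $\Phi(C')$, we get
$$\Phi(C')\le\Phi(C)+\eta\big\langle(v-w)\operatorname{tr}(YKQ)\big\rangle+4\eta^2D^2 .$$
Also, $\log\omega\le\eta\langle v-w\rangle$ and $\log u_i\ge(1-\eta)\log w_i+\eta\log v_i$. Substitute these three bounds into (10), and use $1+\operatorname{tr}(YKQ_i)=(k+1)/v_i$. With $r_i=w_i/v_i$, this gives
$$F(w^+)\le F(w)-\eta\Gamma+4\eta^2D^2,\qquad\Gamma=(k+1)\langle r-1-\log r\rangle.\tag{11}$$

*Step 2: a lower bound on $\Gamma$.* Let $E=\langle(v-w)P\rangle$, so that $\|E\|_F=D$. By (7), $\langle(v+w)P\rangle\preceq(2+D)I$. Since $P_i\succeq0$, we have $\operatorname{tr}(P_iE)^2\le\operatorname{tr}(P_i)\operatorname{tr}(P_iE^2)$. The Cauchy–Schwarz inequality now yields
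$$D^4=\big\langle(v-w)\operatorname{tr}(PE)\big\rangle^2\le\Big\langle\frac{(v-w)^2}{v+w}\operatorname{tr}P\Big\rangle\,(2+D)D^2 .$$
Because $YK\succeq\tau K$,
$$\operatorname{tr}P_i=1+\operatorname{tr}(KQ_i)\le\frac{k+1}{\tau v_i}.$$
Moreover,
$$r-1-\log r=\int_1^r\frac{x-1}x\,dx\ge\frac{(r-1)^2}{2(1+r)} .$$
Combining these bounds,
$$\frac{D^2}{2+D}\le\frac{k+1}\tau\Big\langle\frac{(1-r)^2}{1+r}\Big\rangle\le\frac{2\Gamma}\tau.\tag{12}$$

*Step 3: the number of passes.* Line 7 is executed only when $D>\delta$. By (11), (12), and the choice of $\eta$,
$$F(w)-F(w^+)\ge\frac{\tau^2D^2}{64(2+D)^2}\ge\frac{\tau^2\delta^2}{576}=\frac{\delta^4}{576\,n^2}.$$
Together with (9), this proves the lemma. ∎

### C. Proof of Proposition 1 in Section V

Fix $t$, and write $G=S_g$, $x_i=x_i[t]$, and $g_i=\nabla f_i(x^*)/\nu$. Then $\langle g\rangle_G=0$ and $\langle gg^T\rangle_G=\Sigma^*/\nu^2$. Each $B_i$ is $1$-strongly convex and $(1/\gamma)$-smooth. Define
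$$q_i(x)=B_i(x_i)+\nabla B_i(x_i)^T(x-x_i)+\tfrac12\|x-x_i\|^2 .$$
Smoothness gives
$$B_i(x_i[t+1])\le(1-\gamma)B_i(x_i)+\gamma q_i(\hat X_i).\tag{13}$$
Strong convexity gives $q_i(x^*)\le B_i(x^*)=0$. The quadratic $q_i$ is centered at $x_i-\nabla B_i(x_i)=X_i+g_i$. Therefore
$$2q_i(\hat X_i)\le\|X_i+g_i-\hat X_i\|^2-\|X_i+g_i-x^*\|^2.\tag{14}$$

Let $\xi_i=X_i-\mu_G$ and $d=\mu_G-c$. The two vectors in (14) are
$$(I-Y)\xi_i+g_i+(I-Y)d\qquad\text{and}\qquad\xi_i+g_i+(\mu_G-x^*).$$
Both $\xi$ and $g$ have mean zero on $G$. Average (14) over $G$, drop the term $-\|\mu_G-x^*\|^2$, and apply (4):
$$\begin{aligned}
2\langle q(\hat X)\rangle_G
&\le\operatorname{tr}\big((Y^2-2Y)\Sigma_G\big)-2\langle g^TY\xi\rangle_G+\|(I-Y)d\|^2\\
&\le-\operatorname{tr}(Y\Sigma_G)-2\langle g^TY\xi\rangle_G+\bar\rho\zeta\\
&=\langle g^TYg\rangle_G-\big\langle(\xi+g)^TY(\xi+g)\big\rangle_G+\bar\rho\zeta\\
&\le\Lambda_{\bar\rho}(\Sigma^*)/\nu^2+\bar\rho\zeta .
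\end{aligned}$$
Averaging (13) over $G$ completes the proof. ∎

### D. Proof of Theorem 1 in Section V

For $i\in S_g$,
$$\tfrac12\|x-x^*\|^2\le B_i(x)\le\tfrac L{2\nu}\|x-x^*\|^2 .$$
Hence $\mathcal E(x[t])\le2V[t]$ and $2V[0]\le(L/\nu)\|x^*\|^2$. Iterating Proposition 1 gives (6). The second claim follows from (1). ∎

### E. Proof of Theorem 2 in Section VI

In each part, we fix functions $\tilde f_i(x)=\frac\nu2\|x-X_i\|^2$ and exhibit several admissible attack-free sets. If $S_g=G$, then $x^*=\mu_G$ and $\Sigma^*=\nu^2\Sigma_G$. The distribution of the outputs does not depend on the choice of $G$. It therefore suffices to bound the average error over these choices, for arbitrary fixed outputs. By scaling, we may take $\sigma=\nu=1$.

*Part 1.* Here $\rho<1$. Let $a=1/\sqrt{\rho(1-\rho)}$, and let $e_1$ be the first coordinate vector. Place $\epsilon p$ centers at $ae_1$, another $\epsilon p$ at $-ae_1$, and the rest at $0$. Let $G_\pm$ consist of the nodes at $0$ and those at $\pm ae_1$.

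Each $G_\pm$ has size $(1-\epsilon)p$, mean $\pm\rho ae_1$, and covariance $e_1e_1^T$. The nodes at $0$ belong to both sets and form a fraction $1-\rho$ of each. Any output of such a node has squared error at least $\rho^2a^2$, on average over the two signs. The average error is therefore at least $(1-\rho)\rho^2a^2=\rho$.

*Part 2.* Fix a rational $\alpha\in(1-\epsilon,1)$ with denominator $N$. Let $p'$ be the largest multiple of $N^n$ not exceeding $p$. For large $p$, we have $\alpha p'\ge(1-\epsilon)p$.

Give $p'$ nodes labels $z_i\in\{0,1\}^n$ whose empirical distribution is that of $n$ independent Bernoulli$(\alpha)$ variables. Put $X_i=z_i/\sqrt{\alpha(1-\alpha)}$. The remaining nodes are always attacked and have center $0$.

For $j=1,\dots,n$, let $G_j$ be the set of labeled nodes whose $j$th bit is $1$. It has size $\alpha p'$, covariance $I-e_je_j^T$, and mean
$$\mu_{G_j}=\sqrt{\frac\alpha{1-\alpha}}\,\mathbf 1+\sqrt{\frac{1-\alpha}\alpha}\,e_j .$$
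Thus each $G_j$ is admissible.

The squared distances from any point to $m\ge1$ orthonormal vectors sum to at least $m-1$. If $z_i$ has $m$ ones, it follows that
$$\sum_{j:\,i\in G_j}\|x_i-\mu_{G_j}\|^2\ge\frac{1-\alpha}\alpha\max\{m-1,0\}.$$
The average of $\max\{m-1,0\}$ over the labeled nodes is $\alpha n-1+(1-\alpha)^n$. Consequently,
$$\frac1n\sum_{j=1}^n\frac1{\alpha p'}\sum_{i\in G_j}\|x_i-\mu_{G_j}\|^2\ge\frac{1-\alpha}\alpha\Big(1-\frac{1-(1-\alpha)^n}{\alpha n}\Big).$$
Let $p\to\infty$, and then let $\alpha$ decrease to $1-\epsilon$. ∎

### F. Proof of Theorem 3 in Section VI

*Step 1: reduction to a prior.* Let $\mathcal F$ be the family of sets $G$ with $|G|\ge(1-\epsilon)p$ on which the functions $\tilde f_i$ satisfy Assumption 4. This family is finite and contains $S_g$. For $G\in\mathcal F$, let $x_G$ be the corresponding minimizer and $h_i^G$ the corresponding perturbations. Subtracting constants, we may assume that $h_i^G(x_G)=0$.

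The rule chooses $x_1,\dots,x_p$ in the convex hull of the points $x_G$ so as to minimize
$$\max_{G\in\mathcal F}\ \frac1{|G|}\sum_{i\in G}\|x_i-x_G\|^2 .$$
Each term is continuous and convex on a compact convex set. By the minimax theorem, it suffices to show that for every probability distribution $\pi$ on $\mathcal F$, some estimates have $\pi$-average error at most $\rho\sigma^2/\nu^2$.

Fix $\pi$ and discard sets of probability zero. Draw $G\sim\pi$, and draw a node $J$ uniformly from $G$. Given $J$, draw $G'$ from the conditional law of $G$, independently of $G$. The estimates $x_i=\mathbb E[x_G\mid J=i]$ have average error
$$R=\tfrac12\,\mathbb E\|x_G-x_{G'}\|^2 .$$

By symmetry, $\mathbb E[\tilde f_J(x_{G'})-\tilde f_J(x_G)]=0$. Apply (3) for the set $G$ and the node $J$ at the point $x_{G'}$. Taking expectations gives
$$\nu R\le-\mathbb E\,h_J^G(x_{G'}).\tag{15}$$

*Step 2: a trace bound.* On $L^2(\pi)$, define $(T\phi)(G)=\mathbb E[\phi(G')\mid G]$. This Markov operator is self-adjoint and positive semidefinite, because $G$ and $G'$ are conditionally independent and identically distributed given $J$. Its trace satisfies
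$$\operatorname{tr}T=\sum_A\sum_{i\in A}\frac{\Pr(G=A\mid J=i)}{|A|}\le\frac p{(1-\epsilon)p}=1+\rho .$$
Take an orthonormal eigenbasis $\phi_0\equiv1,\phi_1,\dots$, with eigenvalues $\lambda_l\in[0,1]$. Since $\lambda_0=1$,
$$\sum_{l\ge1}\lambda_l\le\rho.\tag{16}$$
For any function $U=\sum_lU_l\phi_l$ with values in a Euclidean space,
$$\tfrac12\,\mathbb E\|U(G)-U(G')\|^2=\sum_l(1-\lambda_l)\|U_l\|^2.\tag{17}$$

*Step 3: the perturbation term.* Fix a set $A$ in the support of $\pi$. For $i\in A$, expand
$$h_i^A(x_B)=\sum_lc_l^A(i)\,\phi_l(B)$$
as a function of $B$. Since the functions $h_i^A$ sum to zero, each $c_l^A$ has mean zero on $A$. Equations (17) and (2) give
$$\sum_l(1-\lambda_l)\big\langle(c_l^A)^2\big\rangle_A\le\sigma^2R.\tag{18}$$

Let $\chi_l(i)=\mathbb E[\phi_l(G)\mid J=i]$. Then $\mathbb E\chi_l(J)^2=\lambda_l$ and $\mathbb E[\chi_l(J)\mid G]=\lambda_l\phi_l(G)$. Hence
$$\mathbb E\big(\chi_l(J)-\lambda_l\phi_l(G)\big)^2=\lambda_l(1-\lambda_l).$$
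Conditioning on $(G,J)$ and using $\mathbb E[c_l^G(J)\mid G]=0$, we obtain
$$\mathbb E\,h_J^G(x_{G'})=\sum_l\mathbb E\Big[c_l^G(J)\big(\chi_l(J)-\lambda_l\phi_l(G)\big)\Big].$$
The term $l=0$ vanishes. Apply the Cauchy–Schwarz inequality to each remaining expectation, and then to the sum. By (16) and (18),
$$\big|\mathbb E\,h_J^G(x_{G'})\big|\le\sum_{l\ge1}\sqrt{\lambda_l}\,\sqrt{(1-\lambda_l)\,\mathbb E\,c_l^G(J)^2}\le\sigma\sqrt{\rho R}.$$
With (15), this gives $R\le\rho\sigma^2/\nu^2$. ∎
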